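# Pure Private Submodular Maximization without Decomposability

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature selection and data summarization often amount to maximizing a monotone submodular function of sensitive data. We study this problem under pure differential privacy (DP) and a matroid constraint of rank $k$. When the objective is a sum over individuals, efficient algorithms attain the optimal additive error $\tilde O(k/\varepsilon)$. For general objectives of bounded sensitivity, the best efficient guarantee has been $\tilde O(k^2/\varepsilon)$. We introduce GiBS-DP, an $\varepsilon$-DP algorithm with ratio $1-1/e-\gamma$ and additive error $\tilde O(k/\varepsilon)$ for any fixed $\gamma>0$. This error is optimal up to logarithms. The privacy guarantee is unconditional, and on every dataset the algorithm runs in polynomial time with high probability. It selects whole batches through polylogarithmically many exponential mechanisms, which we show how to sample exactly using a weak Poincaré inequality. A second algorithm attains error $\tilde O(k^{3/2}/\varepsilon)$ in expected polynomial time.

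## 1 Introduction

Choosing informative features, representative examples or sensor locations are all instances of submodular maximization. The value of a set is typically computed from personal records, so publishing the selected set can disclose information about individuals. Differential privacy limits this disclosure, at the price of an additive loss in utility.

This price is well understood for *decomposable* objectives, which are sums of one submodular function per individual. An individual's marginal gains then telescope along a greedy run. This yields additive error $\tilde O(k/\varepsilon)$, even under pure DP (Gupta et al., 2010; Chaturvedi et al., 2021; Ghazi et al., 2024).

Many objectives do not decompose. Examples include the empirical entropy of a set of features, the rank of a set of columns of the data matrix, and sums of concave functions of group utilities. Mitrovic et al. (2017) therefore assume only that one record changes each value by at most $\Delta$. Their algorithm pays for each of its $k$ selections. Its error is $\tilde O(k^2\Delta/\varepsilon)$ under pure DP and $\tilde O(k^{3/2}\Delta/\varepsilon)$ under approximate DP. To our knowledge, these are still the best published bounds for efficient algorithms (see Zadicario & Milo, 2026). A single exponential mechanism over all feasible sets has error $\tilde O(k\Delta/\varepsilon)$, but sampling from it is intractable in general.

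We show that polylogarithmically many *tractable* exponential mechanisms suffice. Our algorithm, GiBS-DP (Gibbs Batch Selection), scores a whole batch by an average of function values, so the sensitivity of the score does not depend on the batch size. It schedules the batches so that, with high probability, the elements of each batch interact only weakly. We give an exact sampler that is fast in this regime.

The table compares $\varepsilon$-DP guarantees for general monotone objectives, omitting logarithms and powers of $1/\gamma$.

| | Constraint | Ratio | Additive error | Polynomial time |
|---|---|---|---|---|
| Mitrovic et al. | cardinality | $1-1/e$ | $k^2\Delta/\varepsilon$ | always |
| Mitrovic et al. | matroid | $1/2$ | $k^2\Delta/\varepsilon$ | always |
| **Theorem 5.1** | matroid | $1-1/e-\gamma$ | $k\Delta/\varepsilon$ | with high probability |
| **Theorem 5.2** | matroid | $1-1/e-\gamma$ | $k^{3/2}\Delta/\varepsilon$ | in expectation |
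| Lower bound (Gupta et al.) | cardinality | constant | $k\Delta/\varepsilon$ | not assumed |

## 2 Background

### 2.1 Differential Privacy

**Definition 2.1** (Dwork et al., 2006). An algorithm $\mathcal A$ is $\varepsilon$-DP if $\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]$ for every event $E$ and all datasets $D,D'$ that differ in one record.

The *sensitivity* of a statistic is its largest change between two such datasets. We use three standard facts:

- Adding $\mathrm{Lap}(b)$ noise to a statistic of sensitivity $\sigma$ is $(\sigma/b)$-DP.
- Sampling $B$ with probability proportional to $e^{\Psi_D(B)}$ is $2\sigma$-DP if each $\Psi_D(B)$ has sensitivity $\sigma$ (McSherry & Talwar, 2007).
- Privacy parameters add under adaptive composition.

### 2.2 Submodular Maximization

Let $V$ be a public set of $m\ge2$ elements, and write $f(S\mid W)=f(S\cup W)-f(W)$. A function $f$ is monotone submodular if $f(j\mid W)$ is nonnegative and nonincreasing in $W$.

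Each dataset defines such a function $f=f_D$ with $f(\emptyset)=0$, and each value $f_D(S)$ has sensitivity at most $\Delta$. We seek an independent set of a public loopless matroid of rank $k$, and denote the optimum by $\mathrm{OPT}$. We assume value and independence oracles. As is usual for the exponential mechanism, real arithmetic, exponentials, biased coins and Laplace draws have unit cost.

The set $S[x]$ keeps each element of $S$ independently with probability $x$. A sample from $\mathrm{Prod}(q)$ contains each $j$ independently with probability $q_j$.

We use *swap rounding* (Chekuri et al., 2010). Given a convex combination $q$ of indicators of independent sets, it returns in polynomial time, without querying $f$, an independent set $S$ with $\mathbb E f(S)\ge\mathbb E_{R\sim\mathrm{Prod}(q)}f(R)$ for every submodular $f$.

## 3 Private Maximization with Greedy Passes

**Parameters.** Let $\varepsilon\in(0,1]$ and $\beta\in(0,1/2]$, and let $1/\gamma\ge10$ be an integer. Set
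$$\ell=\lceil C_0\log(m/(\gamma\beta))\rceil,\qquad a=\ell/\gamma,\qquad N=\lfloor e^{\ell/24}\rfloor .$$
The absolute constant $C_0$ is large enough that $N$ exceeds each of the finitely many fixed polynomials in $m,\ell,1/\gamma,1/\beta$ that arise below. Note that $N=\mathrm{poly}(m,1/\gamma,1/\beta)$.

**Greedy passes.** A *pass* receives a monotone submodular function $\Phi$ of sensitivity $\Delta$ and public numbers $\tau_1\ge\tau_*>0$. It returns an independent set $I$. Its input is *valid* if $\max_j\Phi(j\mid\emptyset)\le\tau_1$.

Let $\tau_{\min}=\max\{\tau_*,\gamma^2\tau_1/k\}$. Our passes run one *stage* for each scale $\tau=\tau_1,\tau_1/2,\dots$ that is at least $\tau_{\min}$. There are at most $\ell$ stages, and $\sum_\tau1/\tau\le2/\tau_*$.

**Definition 3.1.** Let $G$ be the maximum of $\Phi(S\mid\emptyset)$ over independent sets $S$. A pass is *accurate* if, on every valid input, there is a random set $Y\supseteq I$ such that every independent set $O$ satisfies
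$$\mathbb E\Big[\Phi(Y)-\Phi(I)+\sum_{o\in O}\Phi(o\mid Y-o)\Big]\le(1+O(\gamma))\,\mathbb E\,\Phi(I\mid\emptyset)+O\big(\gamma^2(G+\tau_1)+k\tau_*\big).\tag{1}$$

**Proposition 3.2.** *Suppose $\tau_*\ge2\ell\Delta/\varepsilon$, and a pass is accurate and $(\gamma\varepsilon/2)$-DP. Then $1/\gamma$ calls to it, with polynomial overhead, give an $\varepsilon$-DP algorithm whose output $S$ is independent and satisfies*
$$\mathbb E f(S)\ge(1-1/e-O(\gamma))\,\mathrm{OPT}-O(k\tau_*/\gamma).$$
*All calls are valid with probability at least $1-e^{-\ell}$.*

This is a standard continuous greedy reduction, proved in Appendix C.1.

**Objective.** It remains to build an efficient, accurate and private pass with $\tau_*=\tilde O(\Delta/\varepsilon)$.

## 4 GiBS-DP: Private Gibbs Batch Selection

GiBS-DP is the reduction of Proposition 3.2 applied to the pass in Algorithm 1. It has three components:

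1. **Smoothed Gibbs batches** release many elements for the cost of one selection (Section 4.1).
2. **History averaging** keeps the interactions within each batch weak (Section 4.2).
3. **Exact sampling** draws each batch without introducing a $\delta$ term (Section 4.3).

The parameters are
$$c=\tfrac1{2000},\quad A=3a,\quad n=A\ell/c,\quad H=8n,\quad\kappa=\gamma^2/H,\quad T=A/\kappa .$$

> **Algorithm 1: the GiBS-DP pass**
>
> Start with $Y=\emptyset$. For each stage $\tau$:
>
> 1. Set $\eta=a/\tau$, and set $Y_u=Y$ for all $u\le0$.
> 2. For rounds $t=1,\dots,T$:
>    - Set $U_t=V\setminus\mathrm{span}(Y_{t-1})$ and $\theta_t=4a-\kappa t$.
>    - For $S\subseteq U_t$, define $g_t(S)=\frac{\eta}{H}\sum_{u=t-H}^{t-1}\Phi(S\mid Y_u)$.
>    - Draw $B_t$ from distribution (2) with input $(g_t,\theta_t)$.
>    - Set $Y_t=Y_{t-1}\cup B_t$.
> 3. Set $Y=Y_T$.
>
> Scan $Y$ in order of arrival, keeping each element that preserves independence. Return the kept set $I$.

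### 4.1 Smoothed Gibbs Batches

Let $g$ be monotone submodular on $U\subseteq V$ with $g(\emptyset)=0$, and let $\theta\in[0,2A]$. For $B\subseteq U$ and $x$ uniform on $[0,1/n]$, define
$$\Psi(B)=2n\,\mathbb E\,g(B[x]),\qquad\pi(B)\propto\exp\big(\Psi(B)-\theta|B|\big).\tag{2}$$

Observe that $\Psi(\{j\})=g(j)$. Without interactions, $\pi$ would therefore equal $\mathrm{Prod}(q)$, where $q_j/(1-q_j)=e^{g(j)-\theta}$. We cannot sample from this product instead, because the sensitivity of its log-probabilities can grow with the batch size. The interactions in (2) cancel that growth.

### 4.2 Averaging over the History

**Definition 4.1.** The *crowding* of $(g,\theta)$ is
$$\xi=\max_{j\in U}\ \mathbb E_{R\sim\mathrm{Prod}(q/8)}\big[g(j)-g(j\mid R-j)\big].$$
The pair is *light* if $\max_jg(j)\le A$ and $\xi\le c$.

A single batch can destroy an element's current marginal gain, but each gain can be lost only once. Selection probabilities grow slowly in Algorithm 1, so a fresh draw does no more damage than recent batches were expected to do. Averaging over $H$ past states thus reduces crowding by a factor of roughly $H$.

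**Proposition 4.2.** *On a valid input, all rounds of Algorithm 1 are light with probability at least $1-1/N$. Moreover, the pass is accurate.*

### 4.3 Exact Sampling

A small total variation error is enough to break pure DP. We instead build a fast procedure that may abort and that outputs each $B$ with probability at most $\pi(B)$. After an abort, we sample the missing mass by enumeration.

**Proposition 4.3.** *There is an algorithm that samples exactly from (2) on every input. On light inputs, it halts in time $N^{O(1)}$ with probability $1-O(1/N)$.*

Privacy therefore does not depend on lightness or validity.

**Theorem 4.4.** *Algorithm 1 is $(16nTa\Delta/\tau_*)$-DP. In particular, it is $(\gamma\varepsilon/2)$-DP for a suitable $\tau_*=\Theta(\ell^6\Delta/(\gamma^7\varepsilon))$.*

The proof is in Appendix A.

## 5 Running Time and Utility Analysis

**Theorem 5.1.** *GiBS-DP, run with a suitable accuracy parameter $\Theta(\gamma)$, is $\varepsilon$-DP and returns an independent set $S$ with*
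$$\mathbb E f(S)\ge\Big(1-\frac1e-\gamma\Big)\mathrm{OPT}-O\Big(\frac{k\Delta}{\gamma^8\varepsilon}\log^6\frac m{\gamma\beta}\Big).$$
*On every dataset, it halts in time $\mathrm{poly}(m,1/\gamma,1/\beta)$ with probability at least $1-\beta$.*

The main step is Proposition 4.3. Lightness describes only typical batches, so we must rule out a second mode of $\pi$ that a Markov chain would miss. To do so, we draw two independent batches and condition on their union and intersection. With high probability, interactions are weak on every subset of the union, and the conditional law has a spectral gap. Symmetry between the batches then gives a weak Poincaré inequality for $\pi$, which is enough for annealing. Appendices B and C contain the proof.

A different pass gives a guarantee in expected time.

**Theorem 5.2.** *There is an $\varepsilon$-DP algorithm with expected running time $\mathrm{poly}(m,1/\gamma)$ on every dataset that returns an independent set $S$ with*
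$$\mathbb E f(S)\ge\Big(1-\frac1e-\gamma\Big)\mathrm{OPT}-O\Big(\frac{k^{3/2}\Delta}{\gamma^4\varepsilon}\log^7\frac m\gamma\Big).$$

This pass builds a batch by merging two half-batches through rejection sampling. The acceptance rate is a ratio of partition functions, so its logarithm has low sensitivity and it can be used to choose the batch size privately. See Appendix D.

**Optimality.** The linear dependence on $k\Delta/\varepsilon$ is necessary (Gupta et al., 2010). For completeness, take $k$ blocks of $r=\lfloor m/k\rfloor\ge12$ elements and mark a uniformly random element in each. The dataset has $t=\lfloor\varepsilon^{-1}\log(r/4)\rfloor$ copies of each marked element, and $f(S)$ is $\Delta$ times the number of records in $S$. Resampling one mark changes at most $t$ records. An $\varepsilon$-DP output of size at most $k$ therefore contains at most $e^{t\varepsilon}k/r\le k/4$ marks in expectation. Since $\mathrm{OPT}=tk\Delta$, even ratio $1/2$ requires error $\Omega(k\Delta\log(m/k)/\varepsilon)$.

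**Limitations.** The rare enumeration in Theorem 5.1 takes exponential time, so we do not obtain the near-linear error in expected or worst-case polynomial time. Both theorems protect the output only: their running times depend on the data and must not be released. We have not optimized the exponents of $\ell$ and $1/\gamma$, or the degree of the running time.

## 6 Related Work

**Private submodular maximization.** For decomposable objectives, Gupta et al. (2010) treated cardinality constraints, Chaturvedi et al. (2021) treated matroids, and Ghazi et al. (2024) obtained pure DP by subsampling individuals. These arguments need an individual's total contribution to the selected marginal gains to be bounded, which bounded sensitivity does not imply.

The work closest to ours is Mitrovic et al. (2017), whose model we use. Later papers study continuous relaxations (Rafiey & Yoshida, 2020; Sadeghi & Fazel, 2021), streaming (Chaturvedi et al., 2023) and knapsack constraints (Zadicario & Milo, 2026). None attains error nearly linear in $k$ for general objectives.

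**Optimization.** Our outer loop follows continuous greedy and its threshold version (Călinescu et al., 2011; Badanidiyuru & Vondrák, 2014), with Monte Carlo samples fixed in advance as in Chaturvedi et al. (2021). Selecting in few batches comes from work on adaptive complexity (Balkanski & Singer, 2018; Chekuri & Quanrud, 2019). Averaging over thinning rates appears in the potential of Filmus & Ward (2014). The comparison of expected and realized decrements in Appendix C.3 is of the kind used by Gupta et al. (2010).

**Sampling.** Our spectral gap computation follows the Bochner method (Boudou et al., 2006). Weak Poincaré inequalities are due to Röckner & Wang (2001), and Huang et al. (2024) combined them with annealing. We also use annealed importance sampling (Neal, 2001) and the known device of making a sampler exact through a rare brute-force step (see Göbel et al., 2024).

## 7 Conclusion

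Bounded sensitivity suffices for nearly optimal pure private maximization of monotone submodular functions, in time that is polynomial with high probability. Whether the same error is attainable in expected or worst-case polynomial time remains open, as does the extension to non-monotone objectives.

## A Privacy Analysis

*Proof of Theorem 4.4.* Fix all earlier batches. Then $U_t$ and $\theta_t$ do not depend on the data, and each $g_t(S)$ has sensitivity $2\eta\Delta$. Hence each $\Psi(B)$ has sensitivity $4n\eta\Delta$, and the round is $8n\eta\Delta$-DP. Summing over rounds and stages gives
$$8nTa\Delta\sum_\tau1/\tau\le16nTa\Delta/\tau_*.$$
The set $I$ is a function of the batches. Finally, $nTa=\Theta(\ell^6/\gamma^6)$. ∎

## B Technical Lemmas

### B.1 Interactions in a Batch

Throughout B.1 and B.2, assume $\max_jg(j)\le A$ and $\xi\le2c$. For $z\in[0,1]$, define
$$J(B)=\sum_{j\in B}g(j)-\Psi(B)\in[0,mA],\qquad\pi_z(B)\propto\mathrm{Prod}(q)(B)\,e^{-zJ(B)}.$$
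Thus $\pi_0=\mathrm{Prod}(q)$ and $\pi_1=\pi$.

For distinct $i,j\notin W$, let $J_{ij}(W)=J(j\mid W+i)-J(j\mid W)$, which is nonnegative because $\Psi$ is submodular. Also let
$$d_j(W)=g(j)-\mathbb E\,g\big(j\mid(W-j)[1/n]\big).$$
Call $W$ *good* if $d_j(W)\le6c$ for every $j\in U$. Each $d_j$ is nondecreasing, so subsets of good sets are good.

**Lemma B.1.** *For $j\notin W$, we have $0\le J(j\mid W)\le d_j(W)$ and $\sum_{i\in W}J_{ij}(W-i)\le2d_j(W)$.*

*Proof.* Let $\delta_W(x)=g(j)-\mathbb E\,g(j\mid W[x])$, which is nondecreasing in $x$ and vanishes at $0$. By (2),
$$J(j\mid W)=2n^2\int_0^{1/n}x\,\delta_W(x)\,dx .$$
This gives the first claim. Multilinearity in the retention probabilities gives Russo's formula, $\sum_{i\in W}(\delta_W(x)-\delta_{W-i}(x))=x\delta_W'(x)$. The sum in the second claim is therefore
$$2n^2\int_0^{1/n}x^2\delta_W'(x)\,dx\le2\delta_W(1/n).\qquad∎$$

In particular, under every $\pi_z$,
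$$\Pr[j\in B\mid B-j]\le q_j.\tag{3}$$
Revealing one coordinate at a time shows that $\pi_z$ is stochastically dominated by $\mathrm{Prod}(q)$.

**Lemma B.2.** *If $B,B'\sim\pi_z$ are independent, then $B\cup B'$ is good with probability at least $1-me^{-\ell}$.*

*Proof.* Let $\mu_j=-\log(1-q_j)\le A+1$. The inequality $1+\mu_j\le e^{\mu_j}$ gives $\mu_j\le q_j(1+\mu_j)\le q_j(A+2)$. As $n\ge16(A+2)$, it follows that $(1-q_j/8)^n\le(1-q_j)^2$. Hence $B\cup B'$ is dominated by the union $W$ of independent sets $R_1,\dots,R_n\sim\mathrm{Prod}(q/8)$.

Fix $j$ and let $X_r=g(j)-g(j\mid R_r-j)$. These variables are independent, lie in $[0,A]$ and have mean at most $2c$. Given $W$, each $R_r$ contains the elements of $W$ independently with probability at least $1/n$. Therefore $n\,d_j(W)\le\mathbb E[\sum_rX_r\mid W]$. By Jensen's inequality and $e^x\le1+2x$ on $[0,1]$,
$$\mathbb E\,e^{nd_j(W)/A}\le\prod_r\mathbb E\,e^{X_r/A}\le e^{4cn/A}.$$
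Thus $\Pr[d_j(W)>6c]\le e^{-2cn/A}\le e^{-\ell}$. Take a union bound over $j$. ∎

**Lemma B.3.** *Let $B\sim\pi$. Then:*

1. *$B$ can be coupled to contain a sample of $\mathrm{Prod}(q/2)$, except with probability $4me^{-\ell}$.*
2. *$\Pr[j\in B]\ge q_j/2$.*
3. *$\Pr[j\notin B]\le2e^{\theta-g(j)}+me^{-\ell}$.*

*Proof.* If $B-j$ is good, the conditional odds that $j\in B$ are at least $e^{g(j)-\theta-6c}$. Together with Lemma B.2, this gives items 2 and 3.

For item 1, reveal the coordinates in order. By Doob's maximal inequality, the conditional probability that $B$ is not good stays below $1/4$, except with probability $4me^{-\ell}$. While it does, the next element $j$ is included with probability at least $\frac34e^{-6c}q_j\ge q_j/2$. ∎

### B.2 A Weak Poincaré Inequality

Write $\mathcal E_\nu(\varphi)=\sum_j\mathbb E_\nu\mathrm{Var}_\nu(\varphi(B)\mid B-j)$ and $\mathrm{osc}\,\varphi=\max\varphi-\min\varphi$.

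**Lemma B.4.** *Let $C$ and $P$ be disjoint sets whose union is good. For $X\subseteq P$, let $\nu(X)\propto e^{-K(X)}$, where*
$$K(X)=zJ(C\cup X)+zJ(C\cup(P\setminus X)).$$
*Then $\mathrm{Var}_\nu\chi\le2\mathcal E_\nu(\chi)$ for every function $\chi$.*

*Proof.* By Lemma B.1, flipping one coordinate changes $K$ by at most $6c$. Hence, given the other coordinates, each coordinate takes either value with probability at least $1/3$. Likewise, each pair of coordinates takes each of its four values with probability at least $1/8$.

For distinct $i,j\in P$, let $b_{ij}(X)=J_{ij}(W\setminus\{i,j\})$, where $W$ is whichever of $C\cup X$ and $C\cup(P\setminus X)$ contains $i$. Applying Lemma B.1 to both sets, with $j$ removed, gives
$$\sum_{i\ne j}b_{ij}(X)\le24c\quad\text{for all }X,j.\tag{4}$$

Let $Q_j\chi=\chi-\mathbb E_\nu[\chi\mid X-j]$, so that $Q_j$ is an orthogonal projection in $L^2(\nu)$. Let $\partial_j\chi(X)=\chi(X+j)-\chi(X-j)$.

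**One pair of coordinates.** Fix $i\ne j$ and condition on all other coordinates. In this step, norms and expectations refer to the resulting four-point law $(\nu_{00},\nu_{01},\nu_{10},\nu_{11})$. Let $x_i,x_j$ be the standardized coordinates and $\rho$ their correlation. The quantities $K_{ij}=\partial_i\partial_jK\ge0$ and $\delta=\partial_i\partial_j\chi$ are constant on the four points.

The covariance of the two indicators has absolute value $\nu_{01}\nu_{10}(1-e^{-K_{ij}})$. The product of their standard deviations is at least $\nu_{01}\nu_{10}$. Moreover, $K_{ij}$ is at most the sum of the two values that $b_{ij}$ takes as coordinate $i$ varies. Hence
$$|\rho|\le K_{ij}\le3\,\mathbb E\,b_{ij}.\tag{5}$$

Write $\chi=\chi_1+\chi_2$, where $\chi_1\in\mathrm{span}\{1,x_i,x_j\}$ and $\chi_2$ is orthogonal to that span. Since $\chi_2$ is a multiple of $(r,s)\mapsto(-1)^{r+s}/\nu_{rs}$, we have
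$$\|\chi_2\|^2=\delta^2\Big/\sum_{r,s}\nu_{rs}^{-1}\ge\delta^2/32.$$
Both $Q_i$ and $Q_j$ fix $\chi_2$. The functions $Q_i\chi_1$ and $Q_j\chi_1$ are multiples of $x_i-\rho x_j$ and $x_j-\rho x_i$, whose correlation is $-\rho$. Therefore
$$\langle Q_i\chi,Q_j\chi\rangle\ge\frac{\delta^2}{32}-\frac{|\rho|}2\big(\|Q_i\chi\|^2+\|Q_j\chi\|^2\big).\tag{6}$$

At each of the four points $X$,
$$\|Q_j\chi\|^2\le\tfrac14\max(\partial_j\chi)^2\le\tfrac12\big(\partial_j\chi(X)^2+\delta^2\big).$$
Combining this with (5) and $b_{ij}\le24c$ gives
$$|\rho|\,\|Q_j\chi\|^2\le\tfrac32\,\mathbb E\big[b_{ij}(\partial_j\chi)^2\big]+36c\,\delta^2.\tag{7}$$

**Summing over pairs.** Average (6) over the conditioning, sum over ordered pairs and apply (7). Since $36c\le1/32$, the $\delta^2$ terms have a nonnegative total. By (4),
$$\sum_{i\ne j}\langle Q_i\chi,Q_j\chi\rangle_\nu\ge-36c\sum_j\mathbb E_\nu(\partial_j\chi)^2\ge-162c\,\mathcal E_\nu(\chi).$$
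The last step uses that each indicator has conditional variance at least $2/9$.

Let $\mathcal L=\sum_jQ_j$, so that $\langle\chi,\mathcal L\chi\rangle_\nu=\sum_j\|Q_j\chi\|_\nu^2=\mathcal E_\nu(\chi)$. We have shown $\|\mathcal L\chi\|_\nu^2\ge\frac12\langle\chi,\mathcal L\chi\rangle_\nu$. Every nonzero eigenvalue of $\mathcal L$ is thus at least $1/2$, and its kernel consists of the constants. ∎

**Lemma B.5.** *For every $z\in[0,1]$ and every $\varphi$,*
$$\mathrm{Var}_{\pi_z}\varphi\le2\mathcal E_{\pi_z}(\varphi)+\tfrac12me^{-\ell}(\mathrm{osc}\,\varphi)^2.$$

*Proof.* Draw $B,B'\sim\pi_z$ independently and set $\chi=\varphi(B)-\varphi(B')$. Then $\mathrm{Var}\,\varphi=\frac12\mathbb E\chi^2$.

Condition on $C=B\cap B'$ and $P=B\triangle B'$. The set $B\setminus C$ then has the law $\nu$ of Lemma B.4, and $\chi$ has conditional mean zero by symmetry. Lemmas B.2 and B.4 give
$$\mathbb E\chi^2\le2\sum_j\mathbb E\,\mathrm{Var}(\chi\mid C,P,B-j,B'-j)+me^{-\ell}(\mathrm{osc}\,\varphi)^2.$$
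Dropping $C$ and $P$ from the conditioning can only increase each expected variance. By independence, the sum then equals $2\mathcal E_{\pi_z}(\varphi)$. ∎

### B.3 A Charging Lemma

**Lemma B.6.** *Let $\emptyset=Y_0\subseteq Y_1\subseteq\dots\subseteq Y_r=Y$, and let $u_1,\dots,u_r,u\ge0$. Suppose $\Phi(j\mid Y_{t-1})\le u_t$ for all $j\notin\mathrm{span}(Y_{t-1})$, and $\Phi(j\mid Y)\le u$ for all $j\notin\mathrm{span}(Y)$. Then every independent set $O$ satisfies*
$$\sum_{o\in O}\Phi(o\mid Y-o)\le\sum_t|Y_t\setminus Y_{t-1}|\,u_t+ku.$$

*Proof.* Elements outside $\mathrm{span}(Y)$ contribute at most $ku$. For any other $o$, let $t(o)$ be the first $t$ with $o\in\mathrm{span}(Y_t)$. At most $|Y_t|$ elements of $O$ have $t(o)\le t$. We can therefore assign to each such $o$ a distinct element that arrived at a time $t\le t(o)$. For that $t$, we have $\Phi(o\mid Y-o)\le\Phi(o\mid Y_{t-1})\le u_t$. ∎

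## C Missing Details from Sections 3–5

### C.1 Proof of Proposition 3.2

**Algorithm and privacy.** Let $M=\max_jf(j)\le\mathrm{OPT}$, and release
$$\tau_1=\max\{\tau_*,\,M+\tau_*+\mathrm{Lap}(2\Delta/\varepsilon)\}.$$
This is $\varepsilon/2$-DP. With probability at least $1-e^{-\ell}$, we have $M\le\tau_1\le M+2\tau_*$.

For $r=1,\dots,1/\gamma$, let $X_{r-1}$ be the union of the independent thinnings $I_1[\gamma],\dots,I_{r-1}[\gamma]$. Define $\Phi_r(S)=\mathbb E f(X_{r-1}\cup S[\gamma])$. Let $\hat\Phi_r(S)$ be the average of $f(X\cup(S\cap\Omega))$ over $\mathrm{poly}(m,1/\gamma)$ independent copies $(X,\Omega)$ of $(X_{r-1},V[\gamma])$, drawn once. Run the pass on $\hat\Phi_r$ to obtain $I_r$. At the end, swap round $\gamma\sum_r\mathbf 1_{I_r}$.

For any choice of the samples, $\hat\Phi_r$ is monotone submodular with sensitivity $\Delta$. Composition therefore gives $\varepsilon$-DP.

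**Utility.** Condition on $M\le\tau_1\le M+2\tau_*$. Every call is then valid and has $G\le\mathrm{OPT}$. Values of $f$ lie in $[0,m\,\mathrm{OPT}]$, so Hoeffding's inequality and a union bound give $\mathbb E\max_S|\hat\Phi_r(S)-\Phi_r(S)|\le\gamma^2\mathrm{OPT}/k$. Thus (1) also holds for $\Phi_r$, with additive term $\zeta=O(\gamma^2\mathrm{OPT}+k\tau_*)$.

For an optimal set $O$ and any $Y$,
$$\sum_{o\in O}\Phi_r(o\mid Y-o)\ge\gamma\sum_{o\in O}\mathbb E f(o\mid X_{r-1}\cup Y[\gamma])\ge\gamma\big(\mathrm{OPT}-\Phi_r(Y)\big).$$
Let $F_r=\mathbb E f(X_r)$, which equals both $\mathbb E\,\Phi_r(I_r)$ and $\mathbb E\,\Phi_{r+1}(\emptyset)$. Since $\Phi_r(Y)\ge\Phi_r(I_r)$, inequality (1) gives
$$\gamma(\mathrm{OPT}-F_r)\le\lambda(F_r-F_{r-1})+\zeta,\qquad1\le\lambda=1+O(\gamma).$$
Iterating, $\mathrm{OPT}-F_{1/\gamma}\le(1+\gamma/\lambda)^{-1/\gamma}\mathrm{OPT}+\zeta/\gamma$, and the coefficient of $\mathrm{OPT}$ is $1/e+O(\gamma)$.

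The set $X_{1/\gamma}$ has independent coordinates with marginals at most $\gamma\sum_r\mathbf 1_{I_r}$. By monotonicity, rounding loses nothing. Removing the conditioning costs at most $e^{-\ell}\mathrm{OPT}$. ∎

### C.2 Proof of Proposition 4.3

**The fast procedure.** We may assume $U\ne\emptyset$. Abort if $\max_jg(j)>A$. Otherwise $\pi(B)\ge e^{-4mA}$ for all $B$, and we proceed as follows.

1. Estimate $\xi$ to within $c/2$ by sampling. Abort if the estimate exceeds $3c/2$.
2. For each $B$, let $\hat J(B)\in[0,mA]$ be a Monte Carlo estimate of $J(B)$ to within $1/N$. It is computed when first needed and then stored. Define $\hat\pi_z$ from $\hat J$ as $\pi_z$ is defined from $J$, and let $\hat Z=\mathbb E_{\mathrm{Prod}(q)}e^{-\hat J}$.
3. Define a *run* as follows, with $r=N^5$. Draw $X_0\sim\mathrm{Prod}(q)$. For $1\le i<r$, obtain $X_i$ from $X_{i-1}$ by $\lceil e^\ell\rceil$ Glauber steps for $\hat\pi_{i/r}$, each of which resamples a uniformly random coordinate. Return $X=X_{r-1}$ and the weight $w=\exp\big(-\frac1r\sum_{i<r}\hat J(X_i)\big)$.
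4. Let $\tilde Z$ be the median weight of $N^3$ runs.
5. Perform one more run. Output $X$ with probability $\min\{1,e^{-5/N}w/\tilde Z\}$, and abort otherwise.

For the analysis, regard the whole table $\hat J$ as drawn in advance. Each Glauber kernel preserves its target law, so induction on $i$ gives
$$\mathbb E\big[w\,\mathbf 1\{X=B\}\big]=\hat Z\,\hat\pi_1(B).\tag{8}$$

**The weights concentrate.** Suppose $\xi\le2c$ and $\|\hat J-J\|_\infty\le1/N$. We claim that
$$\Pr\big[|\log w-\log\hat Z|>1/N\big]=O(1/N).\tag{9}$$

The laws $\hat\pi_z$ and $\pi_z$ agree within a factor $e^{2/N}$. Variances and expected conditional variances are minima of mean squared errors, so they also agree within that factor. Lemma B.5 therefore gives
$$\mathrm{Var}_{\hat\pi_z}\varphi\le3\mathcal E_{\hat\pi_z}(\varphi)+me^{-\ell}(\mathrm{osc}\,\varphi)^2.$$

The Glauber kernel $\Gamma$ is reversible with spectrum in $[0,1]$, and $\mathcal E(\varphi)=|U|\langle\varphi,(\mathrm{Id}-\Gamma)\varphi\rangle$. If $0\le\varphi\le2$, then
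$$\mathcal E(\Gamma^t\varphi)\le4m\max_{x\in[0,1]}x^{2t}(1-x)\le2m/t.$$
At $t=\lceil e^\ell\rceil$, we obtain $\mathrm{Var}(\Gamma^t\varphi)\le10me^{-\ell}\le N^{-22}$. Consequently, these steps send any measure $\nu\le2\hat\pi_z$ to within $\ell_1$ distance $N^{-11}$ of $|\nu|\hat\pi_z$, where $|\nu|$ is its total mass.

Since $0\le\hat J\le N$, we have $\hat\pi_{(i-1)/r}\le2\hat\pi_{i/r}$. By induction, the law of $X_i$ is within $N^{-6}$ of $\hat\pi_{i/r}$. The same induction, started from the measure $(\hat J/N)\hat\pi_{i/r}$, shows that $\mathrm{Cov}(\hat J(X_i),\hat J(X_{i'}))=O(N^{-4})$ for $i<i'$. Hence $\mathrm{Var}(\log w)=O(N^{-3})$.

Finally, $-\log\hat Z=\int_0^1\mathbb E_{\hat\pi_z}\hat J\,dz$, and the integrand is monotone with values in $[0,N]$. Comparing it with its Riemann sum gives $|\mathbb E\log w-\log\hat Z|=O(N^{-4})$. Chebyshev's inequality proves (9).

**Exactness.** By Hoeffding's inequality and (9), using $N^{O(1)}$ samples in steps 1 and 2 makes the following hold except with probability $e^{-4mA}/N$:

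- all estimates in steps 1 and 2 have their stated accuracy;
- if $\xi\le2c$, then $|\log\tilde Z-\log\hat Z|\le1/N$.

On this event, the procedure aborts if $\xi>2c$. If $\xi\le2c$, then by (8) it outputs $B$ with probability at most $e^{-4/N}\hat\pi_1(B)\le e^{-2/N}\pi(B)$. On every input, its overall probability $\sigma(B)$ of outputting $B$ therefore satisfies
$$\sigma(B)\le(e^{-2/N}+1/N)\,\pi(B)\le\pi(B).$$

The procedure makes finitely many random choices, each with finitely many outcomes. (The variable $x$ in (2) enters only through the set $B[x]$.) After an abort, we compute $\sigma$ and $\pi$ by enumeration and sample proportionally to $\pi-\sigma$. The output then has law exactly $\pi$.

On a light input, step 1 passes whenever its estimate is accurate. By (9), the abort probability is $O(1/N)$. ∎

### C.3 Proof of Proposition 4.2

Let $q_{t,j}$ be the probabilities of Section 4.1 in round $t$, with $q_{t,j}=0$ for $j\notin U_t$. Within a stage, $U_t$ shrinks and $g_t(j)$ does not increase. Hence, for $1\le u\le t$ and $j\in U_t$,
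$$q_{t,j}\le e^{\kappa(t-u)}q_{u,j},\qquad\eta\Phi(j\mid Y_{t-1})\le g_t(j)\le\eta\Phi(j\mid Y_{t-H}).\tag{10}$$

A round *succeeds* if it is light, every $j\in B_t$ has $g_t(j)\ge\theta_t-\ell$, and every $j\in U_t\setminus B_t$ has $g_t(j)\le\theta_t+\ell$. By (3) and Lemma B.3, a light round fails with probability $O(m^2e^{-\ell})$.

If all rounds of the earlier stages succeeded, the current stage starts with
$$\eta\Phi(j\mid Y_0)\le A\quad\text{for all }j\in U_1.\tag{11}$$
In the first stage this follows from validity. In later stages, the preceding round had $\theta=a$ and $\eta$ has since doubled, giving the bound $2(a+\ell)\le A$. In turn, (11) implies
$$q_{t,j}\le e^{1-a}\le e^{-\ell}\quad\text{for }t\le1/\kappa.\tag{12}$$

**All rounds are light.** Consider a stage satisfying (11), and fix $j\in U_1$. Let $x_u=\eta\big(\Phi(j\mid Y_u)-\Phi(j\mid Y_{u+1})\big)$, and let $\bar x_u$ be its expectation given the history through round $u$. The $x_u$ are nonnegative and sum to at most $A$.

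Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_u(\bar x_u/2-x_u)/A\big)$ is a supermartingale. Except with probability $me^{-\ell}$, we thus have $\sum_u\bar x_u\le4A\ell$ for every $j\in U_1$.

Suppose this holds and all rounds before round $t$ succeeded. If $t\le H$, then (12) gives $\xi\le Ame^{-\ell}\le c$. If $t>H$, the crowding at $j$ is at most
$$\frac1H\sum_{u=t-H}^{t-1}\mathbb E_{R\sim\mathrm{Prod}(q_t/8)}\,\eta\big[\Phi(j\mid Y_u)-\Phi(j\mid Y_u\cup R)\big].$$
Each integrand is nondecreasing in $R$ and lies in $[0,A]$. For $u\le t-2$, round $u+1$ was light, and (10) gives $q_t/8\le q_{u+1}/2$. By Lemma B.3, the corresponding term is at most $\bar x_u+4Ame^{-\ell}$. Bounding the last term by $A$, we get
$$\xi\le(4A\ell+A)/H+4Ame^{-\ell}\le c.$$
A union bound over the at most $\ell T$ rounds shows that all of them succeed with probability at least $1-1/N$.

**The loss from batching.** Let $v(j,W)=\Phi(j\mid W)\,\mathbf 1\{j\notin\mathrm{span}(W)\}$, which is nonincreasing in $W$. For $j\in U_t$, set
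$$h_t(j)=g_t(j)/\eta,\qquad e_t(j)=h_t(j)-v(j,Y_t-j)\ge0.$$

Call a round *regular* if it is light and all earlier rounds of the pass succeeded. Regularity is determined before the round, and the regular rounds form a prefix of the pass. All sums over rounds below are over regular rounds. Define
$$\mathrm{Err}=\sum_t\sum_{j\in B_t}e_t(j),\qquad\Lambda=\sum_t\tau|B_t|,$$
where $\tau$ is the scale of round $t$.

If $j\in B_t$ has $v(j,Y_t-j)>0$, then $j$ is kept in $I$ and adds at least that much to $\Phi(I)$. Hence
$$\sum_t\sum_{j\in B_t}h_t(j)\le\Phi(I\mid\emptyset)+\mathrm{Err}.\tag{13}$$
In a successful round, each selected $j$ has $h_t(j)\ge\tau/2$. At most one regular round fails, so (13) gives
$$\mathbb E\Lambda\le2G+2\,\mathbb E\,\mathrm{Err}+m\tau_1/N.\tag{14}$$

For a bound in the other direction, note that $e_t(j)$ depends on $B_t$ only through $B_t-j$. By (3) and (10),
$$\mathbb E\,\mathrm{Err}\le\mathbb E\sum_t\sum_jq_{t,j}\big[v(j,Y_{t-H})-v(j,Y_t)\big].$$
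Fix $j$ and a stage. By (11), the brackets sum to at most $3H\tau$. If $t>1/\kappa$, each of the preceding $1/\kappa$ rounds has $q_{u,j}\ge q_{t,j}/e$ by (10). Together with (12), this gives
$$\max_tq_{t,j}\le e^{-\ell}+3\kappa\sum_tq_{t,j}.$$
Using $\kappa H=\gamma^2$ and item 2 of Lemma B.3, we obtain
$$\mathbb E\,\mathrm{Err}\le18\gamma^2\,\mathbb E\Lambda+6Hm\tau_1e^{-\ell}.$$
Since $36\gamma^2\le1/2$, combining this with (14) yields $\mathbb E\,\mathrm{Err}=O(\gamma^2(G+\tau_1))$.

**Accuracy.** Suppose all rounds succeed. Before round $t$, every $j\in U_t$ has marginal gain at most $u_t=(\theta_t+2\ell)/\eta$, by the success of round $t-1$ or by (11). Each $j\in B_t$ satisfies $u_t\le(1+6\gamma)h_t(j)$. After the last stage, every unspanned element has marginal gain at most $4\tau_{\min}$. Lemma B.6 and (13) give
$$\sum_{o\in O}\Phi(o\mid Y-o)\le(1+6\gamma)\big(\Phi(I\mid\emptyset)+\mathrm{Err}\big)+4k\tau_{\min}.$$

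A discarded element $j\in B_t$ lies in $\mathrm{span}(Y_t-j)$. Hence $e_t(j)=h_t(j)$, which is at least its marginal gain on arrival. By submodularity, $\Phi(Y)-\Phi(I)\le\mathrm{Err}$.

If some round fails, the quantity inside the expectation on the left of (1) is still at most $2m\tau_1$. This happens with probability at most $1/N$. Since $k\tau_{\min}\le k\tau_*+\gamma^2\tau_1$, inequality (1) follows. ∎

### C.4 Proof of Theorem 5.1

Choose $\tau_*$ as in Theorem 4.4. Propositions 3.2 and 4.2 give the privacy and utility claims, after dividing $\gamma$ by a constant.

There are at most $\ell T/\gamma$ rounds in total. By Propositions 3.2, 4.2 and 4.3, the probability that any of them resorts to enumeration is at most $e^{-\ell}+O(\ell T/(\gamma N))\le\beta$. Otherwise the running time is $N^{O(1)}$. ∎

## D Proof of Theorem 5.2

Take $\beta=1/2$ and $\alpha=1/(4\ell)$. We construct a pass that maintains an independent set $Y$ and returns $I=Y$. As before, $\eta=a/\tau$ in stage $\tau$.

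**Sampling by doubling.** For a tuple $B\in V^b$, let
$$\omega_Y(B)=\exp\big(\eta(\Phi(B\mid Y)-\tau b)\big)$$
if $Y\cup B$ is independent and has size $|Y|+b$, and let $\omega_Y(B)=0$ otherwise. When $\omega_Y(B)>0$, concatenation satisfies
$$\omega_Y(BB')=\omega_Y(B)\,\omega_{Y\cup B}(B')\le\omega_Y(B)\,\omega_Y(B').\tag{15}$$

Let $Z_i$ be the total weight of the tuples of length $2^i$, and let $p_i=Z_{i+1}/Z_i^2\le1$. At most $\ell$ levels $i$ have $Z_i>0$, and which ones do is public given $Y$.

A *level-$i$ sample* has law $\omega_Y/Z_i$. Level $0$ is sampled directly. For level $i+1$, draw two level-$i$ samples $B,B'$ and accept $BB'$ with probability $\omega_Y(BB')/(\omega_Y(B)\omega_Y(B'))$, repeating until acceptance. Each attempt succeeds with probability $p_i$. A level-$i$ sample therefore has expected cost at most $\mathrm{poly}(m)\,3^i/\prod_{i'<i}p_{i'}$.

**The pass.** In each stage, repeat the following at most $R_{\max}=\ell\lceil320\sqrt k\,a\ell^3\rceil$ times.

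1. Stop if $Y$ is a basis. Otherwise let $u=\max_{j\notin\mathrm{span}(Y)}\Phi(j\mid Y)$, and end the stage if $u+\mathrm{Lap}(1/\eta)\le\tau$.
2. Start at level $i=0$. Make one merge attempt and toss a coin of bias $1-\alpha$. If both succeed, increase $i$ and repeat.
3. Add a fresh level-$i$ sample to $Y$.

**Running time.** Level $i$ is reached with probability at most $\prod_{i'<i}p_{i'}$, which cancels the denominator in its cost. Since $2^i\le k$, the expected running time is polynomial.

**Privacy.** An iteration releases the outcome of its test, its level and its batch. The pair $(i,B)$ has probability
$$\Big(\prod_{i'<i}(1-\alpha)p_{i'}\Big)\big(1-(1-\alpha)p_i\big)\frac{\omega_Y(B)}{Z_i}.$$
Where they are finite, $\log\omega_Y(B)$, $\log Z_i$ and $\log p_i$ have sensitivity at most $6\eta\Delta$. Also, $\log(1-(1-\alpha)p)$ is $(1/\alpha)$-Lipschitz in $\log p$ for $p\le1$. An iteration is thus $O(\ell\eta\Delta)$-DP, and the pass is $O(R_{\max}\ell a\Delta/\tau_*)$-DP. This is at most $\gamma\varepsilon/2$ for a suitable $\tau_*=\Theta(\sqrt k\,\ell^7\Delta/(\gamma^3\varepsilon))$.

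**Quality of a batch.** Let $z_i=2^{-i}\log Z_i$. Then $z_{i+1}=z_i+2^{-i-1}\log p_i$, and
$$\eta(u-\tau)\le z_0\le\eta(u-\tau)+\log m.$$
Except with probability $e^{-\ell}$, the chosen level has $\prod_{i'<i}p_{i'}\ge e^{-\ell}$, and hence $z_i\ge z_0-\ell$. Except with a further probability $e^{-\ell}$, the batch has weight at least $Z_im^{-|B|}e^{-\ell}$. Together these give
$$\Phi(B\mid Y)\ge|B|\,(u-3\gamma\tau).\tag{16}$$

**Number of batches.** Suppose $(1-\gamma)\tau\le u\le3\tau$, so that $-\ell\le z_0\le3a$. Consider the potential
$$\Pi=\frac{k-|Y|}{\sqrt k}+\sqrt k\sum_i\max\{z_i+3\ell,0\}\ \le\ 5\sqrt k\,a\ell.$$
By (15), no term increases as $Y$ grows.

Let $i$ be the first level with $p_i<1-\alpha$, and let $b=2^i$. Step 2 reaches this level with probability at least $(1-\alpha)^{2\ell}\ge1/2$, and then stops there with probability at least $\alpha$. In that case, (15) shows that the new value $Z_i'$ has mean $p_iZ_i$. Since $z_i\ge-2\ell$, the $i$th term of the sum falls by at least $(1-Z_i'/Z_i)/b$. The expected decrease of $\Pi$ is therefore at least
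$$\frac\alpha2\Big(\frac b{\sqrt k}+\frac{\alpha\sqrt k}b\Big)\ge\frac1{32\ell^2}.$$

From any such state, the expected number of batches until $u<(1-\gamma)\tau$ or the stage ends is at most $160\sqrt k\,a\ell^3$. Applying Markov's inequality to $\ell$ consecutive blocks, this number exceeds $R_{\max}$ with probability at most $2^{-\ell}$.

**Accuracy.** Each Laplace variable has magnitude at most $\gamma\tau$, except with probability $e^{-\ell}$. By induction over the stages and a union bound, the following hold on a valid input with probability at least $1-1/N$:

- every stage starts with $u\le3\tau$ and ends with $u\le(1+\gamma)\tau$ or with a basis;
- every batch is drawn with $u\ge(1-\gamma)\tau$ and satisfies (16).

Each batch then has $|B|u\le(1+O(\gamma))\Phi(B\mid Y)$. Lemma B.6 gives
$$\sum_{o\in O}\Phi(o\mid I-o)\le(1+O(\gamma))\,\Phi(I\mid\emptyset)+4k\tau_{\min}.$$
The failure event contributes at most $k\tau_1/N$ in expectation, so the pass is accurate. Proposition 3.2, with $\gamma$ divided by a constant, completes the proof. ∎
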